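# Mobilizing Federated Learning on Unknown Dynamic Graphs via Random Walk Collision Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies federated learning with a mobile server that meets $n$ heterogeneous clients along a non-homogeneous Markov chain. The transition matrices are unknown. We assume only that every $\tau$-step transition probability is within a factor $1\pm\delta$ of a reference distribution. For the uniform reference, the RWSADMM bound of Parsons et al. corresponds to $O(\tau^2n/\omega)$ rounds for reaching squared gradient norm $\omega$, and the best later bound we know is $O(\tau n/\omega)$. We determine the optimal leading term up to logarithmic factors. It is $\tau\Lambda/\omega$, where

$$\Lambda=\max_{d\ge1}\;n^{\frac d{d+1}}\rho^{\frac{d(d-1)}{d+1}},\qquad \rho=\frac{\delta}{1+\sqrt{1-\delta^2}}.$$

The factor $\Lambda$ equals $\sqrt n$ for $\delta\le n^{-1/4}$ and passes through a sequence of phase transitions as $\delta$ grows. For fixed $\delta$ it has order $n\exp(-2\sqrt{\ln(1/\rho)\ln n})$. Our algorithm cancels the unknown sampling bias by counting repeated visits. The lower bound holds for all randomized algorithms.

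## 1 Introduction

When clients have no network infrastructure, federated learning (FL) can be carried out by a server that travels to them. Parsons et al. [1] model this travel as a random walk on a changing graph and propose the algorithm RWSADMM. Their main results, Theorems 4.8 and 4.9, state that its limit points are stationary for the average loss and that its residual decays as $O(1/K)$ in $K$ rounds.

Two difficulties govern the constant in such a rate. a) The local losses may differ arbitrarily, so a few clients say little about the average gradient. b) The probability of meeting a client drifts with the graph, so visit frequencies learned in the past need not describe the present.

For example, the experiments of [1] use the simple random walk on a graph that is redrawn periodically. The equilibrium of this walk is proportional to the degrees, and it changes with the graph. For a given sequence of graphs, waiting longer between samples need not remove the resulting bias.

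We propose Random Walk Collision Reweighting (RWCR). It handles a) by estimating gradient differences on several time scales. It handles b) by weighting each client with a polynomial in the number of times the client was met during the current estimate.

The paper makes three contributions. First, RWCR has **a rate constant that is linear in $\tau$ and sublinear in $n$ for every fixed $\delta<1$**, with no knowledge of the transition matrices. Second, we prove **a lower bound that matches up to logarithmic factors**. In particular, for fixed $\delta$ no algorithm achieves a constant of order $\tau n^{1-c}$ with $c>0$. Third, we identify **how much drift variance reduction tolerates**: the factor $\sqrt n$ of independent uniform sampling persists up to $\delta=n^{-1/4}$ and, apart from logarithms, no further.

## 2 Related Work

Two lines of research bear on this paper.

**Random-walk optimization.** The analysis in [1] follows that of Walkman [2], whose bound is quadratic in the mixing time. For a fixed chain, MC-SAG [3] has a bound governed by the hitting time, and [4] studies variance-reduced conditional gradients.

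The closest optimization result is RMISO, by Powell and Lyu [5]. It allows any recurrent sampling process and needs $O(t_\odot L\Delta/\omega)$ rounds, where $t_\odot$ is an average expected waiting time for a client. This quantity is at least of order $n$. RWCR goes below that order by using the Markov property, which [5] does not assume.

**Variance reduction and biased sampling.** With independent uniform samples, SPIDER [6] attains the factor $\sqrt n$. Peng, Tang and Jia [7] prove that this is optimal for individually smooth losses. Our outer loop is a nested estimator in the manner of Zhou, Xu and Gu [8], with a binary-tree schedule as in Arora et al. [9]. Our hard losses use the chain and clipping ideas of Carmon et al. [10] and the gated, weakly biased signs of [7].

The closest statistical result is due to Eden et al. [11]. They estimate a scalar sum from independent samples of one fixed distribution that is pointwise $\delta$-close to a known one. They reduce the bias to order $\delta^d$ using $d$-fold collisions, obtain a sample size of order $n^{1-1/d}a^{-2/d}$ for accuracy $a$, and prove a lower bound. The collision idea is theirs. The pairing of Chebyshev approximation with moment matching follows Wu and Yang [12].

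We adapt these tools to vectors sampled along a drifting Markov chain. We also construct a chain that hides a new descent direction in each time window, which turns the statistical obstruction into an optimization lower bound.

## 3 Random Walk Collision Reweighting (RWCR)

Norms are Euclidean, and $(N)_j=N(N-1)\cdots(N-j+1)$. The letters $c,C$ denote positive universal constants whose values may change. The Chebyshev polynomial of degree $d$ is $\mathcal T_d$.

There are $n\ge2$ clients with losses $f_i:\mathbb R^p\to\mathbb R$. As in the conclusion of [1, Theorem 4.8], we seek a common model that is stationary for

$$f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

A common model satisfies all the proximity constraints of [1].

In round $k$ the server is at client $i_k$. The sequence $(i_k)$ is a Markov chain with an arbitrary initial law and transition matrices $P(0),P(1),\dots$ fixed in advance. Put $\Phi(k)=P(k)\cdots P(k+\tau-1)$.

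**Assumption 3.1.** There are a known integer $\tau\ge1$, a known $\delta\in(0,1)$ and a known distribution $\pi$ with $\pi_*=\min_i\pi_i>0$ such that

$$\big|[\Phi(k)]_{ij}-\pi_j\big|\le\delta\pi_j\qquad\text{for all }i,j,k.$$

Assumption 3.1 of [1] has the smaller tolerance $\delta\pi_*$. It is written for $P(k)^\tau$, which the proof there uses as the $\tau$-step transition matrix. We state it for that matrix directly. The distribution $\pi$ need not be stationary for any $P(k)$.

An algorithm observes $i_k$ but not $P(k)$. The updates of RWSADMM also use no transition probabilities. In each round of RWCR, the server sends at most two points and receives at most one vector.

Throughout, we write

$$\kappa=\frac1{1-\delta},\qquad \ell=\ln\frac{2\kappa}{\pi_*},\qquad \rho=\frac{\delta}{1+\sqrt{1-\delta^2}}\in[\delta/2,\delta],$$

$$\Lambda=\sqrt n\,\max_{d\in\{1,2,\dots\}}\big(\sqrt n\,\rho^d\big)^{\frac{d-1}{d+1}}\in[\sqrt n,n].\tag{1}$$

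### 3.1 Algorithm

A client evaluates a gradient by averaging $B$ stochastic gradients. The subroutine $\mathrm{Est}(x,x',a)$ estimates the average of the vectors $u_i=\nabla f_i(x)-\nabla f_i(x')$ to relative accuracy $a$. During one call, each participating client computes a single estimate $\hat u_i$, using independent minibatches at the two points.

**Sweeping.** A *sweep* waits until every client has been met and averages one vector from each. It has no sampling error, but it is slow.

**Reweighting.** Given $a\in[1/n,1]$, set

$$d=\Big\lceil\frac{\ln(8/a)}{\ln(1/\rho)}\Big\rceil,\qquad \lambda_0=2^{12}\kappa^2d\,(na^2)^{-1/d}.\tag{2}$$

If $\lambda_0>1/2$, the subroutine performs a sweep. Otherwise put

$$M=\lceil\lambda_0/\pi_*\rceil,\qquad \lambda=M\pi_*\le1,\qquad b=\lceil \ell/\ln(1/\delta)\rceil .$$

The server inspects its position every $b\tau$ rounds, $M$ times in all. It retains an inspected visit to client $i$ with probability $\pi_*/\pi_i$. Let $N_i$ be the number of retained visits to $i$.

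Define coefficients $c_j$ and weights $w$ by

$$R_d(q)=\frac{\mathcal T_d((1-q)/\delta)}{\mathcal T_d(1/\delta)}=1-\sum_{j=1}^dc_jq^j,\qquad w(N)=\sum_{j=1}^dc_j\frac{(N)_j}{\lambda^j}.$$

The subroutine returns

$$\mathrm{Est}(x,x',a)=\frac1n\sum_{i=1}^nw(N_i)\hat u_i.\tag{3}$$

Since $w(0)=0$, unvisited clients play no part. The sum is accumulated online: at its $N$th retained visit, client $i$ sends $(w(N)-w(N-1))\hat u_i/n$.

If client $i$ is oversampled by an unknown factor $q\in[1-\delta,1+\delta]$, its expected weight is close to $1-R_d(q)$. We have $\mathcal T_d(1/\delta)=(\rho^{-d}+\rho^d)/2$, and all roots of $R_d$ lie in $[1-\delta,1+\delta]$. Hence

$$\max_{|q-1|\le\delta}|R_d(q)|\le2\rho^d,\qquad\sum_j|c_j|\le(1+\kappa)^d\le(2\kappa)^d.\tag{4}$$

**Updating the model.** The server takes gradient steps with step size $1/(2L)$ and refreshes its gradient estimate by a sweep about every $\sqrt n$ iterations. In between, it estimates the change of the gradient over $2^h$ iterations to relative accuracy about $2^{-h}$. Appendix A gives the full scheme.

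## 4 Theoretical Analysis

We use two further assumptions. Coercivity, Lipschitz continuity of the losses and bounded heterogeneity are not required.

**Assumption 4.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 4.2.** A stochastic gradient of $f_i$ is unbiased and has variance at most $\sigma^2$. Its sample is drawn afresh, independently of the walk and of all other randomness.

The following lemma shows that relative accuracy $a$ costs about $\Lambda/a$ samples.

**Lemma 4.3.** *Let Assumptions 3.1, 4.1 and 4.2 hold, and let $a\in[1/n,1]$. Conditionally on the history before the call,*

$$\mathbb E\big\|\mathrm{Est}(x,x',a)-\nabla f(x)+\nabla f(x')\big\|^2\le a^2L^2\|x-x'\|^2+\frac{2\sigma^2}B\max\{a^2,1/n\}.\tag{5}$$

*The conditional expected number of rounds in the call is at most*

$$C\kappa^4\ell^2\,\frac{\tau}{n\pi_*}\cdot\frac\Lambda a.\tag{6}$$

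Bound (5) gives convergence, which we prove in Appendix B.

**Theorem 4.4.** *Under the same assumptions, RWCR with target $\omega>0$ returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\omega$. If it is run successively with targets $2^{-r}L\Delta$, $r=1,2,\dots$, then almost surely every limit point of its outputs is stationary for $f$. For convex $f$, every such point is a minimizer.*

Bound (6) gives the rate, which we prove in Appendix C.

**Theorem 4.5.** *Under the same assumptions and for $\omega\le L\Delta$, the expected number of rounds of RWCR is at most*

$$C\,\frac{\tau}{\pi_*}\Big(\kappa\ell+\kappa^4\ell^4\,\frac\Lambda n\cdot\frac{L\Delta}\omega\Big).\tag{7}$$

RWCR uses minibatches of size $B=O(1+\sigma^2/\omega)$. Some growth of $B$ is unavoidable for a round count of order $1/\omega$. For $\omega\le cL\Delta$, even a single loss requires $\Omega(L\Delta\sigma^2/\omega^2)$ stochastic gradients [13, Theorem 3].

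For the lower bound we allow more powerful algorithms. In each round they may make $Q\ge1$ adaptive queries for the exact value and gradient of the current client's loss. They have unlimited memory, may randomize and stop adaptively, and may return any point.

**Theorem 4.6.** *Suppose that $\pi_i=\pi_*$ for at least half of the clients, as holds for uniform $\pi$. Let*

$$\omega\le L\Delta/2,\qquad \ell'=\ln\frac{Q\tau L\Delta}{\pi_*\omega},\qquad n\ge C\kappa^4\ell'^2.$$

*Suppose an algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\omega$ in every dimension, for all walks and losses satisfying Assumptions 3.1 and 4.1. Then on some such instance its expected number of rounds is at least*

$$c\,\frac\tau{\pi_*}\Big(1+\frac1{\kappa^2\ell'^{5/2}}\cdot\frac\Lambda n\cdot\frac{L\Delta}\omega\Big).\tag{8}$$

*The hard walk satisfies Assumption 3.1 even with the tolerance $\delta\pi_*$.*

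The proof is in Appendix D. For $\delta$ bounded away from $1$, bounds (7) and (8) agree up to logarithmic factors.

**Communication Complexity.** Put $A=\ln(1/\rho)$. The logarithm of the $d$th term in (1) is

$$\ln n+3A-\frac{\ln n+2A}{d+1}-A(d+1).$$

This expression is concave in $d$, and term $d+1$ exceeds term $d$ exactly when $\rho>n^{-1/(d(d+3))}$. Its maximum over real $d>-1$ is $\ln n+3A-2\sqrt{A(\ln n+2A)}$. Rounding the maximizer up loses at most $A$. This gives the following orders.

| Drift | Order of $\Lambda$ |
|---|---|
| $\delta\le n^{-1/4}$ | $n^{1/2}$ |
| $n^{-1/4}\le\delta\le n^{-1/10}$ | $n^{2/3}\delta^{2/3}$ |
| $n^{-1/10}\le\delta\le n^{-1/18}$ | $n^{3/4}\delta^{3/2}$ |
| fixed $\delta\in(0,1)$ | $n\exp\big(-2\sqrt{\ln(1/\rho)\ln n}\big)$ |

For $\delta=1/2$, the value chosen in [1], we have $1/\rho=2+\sqrt3$. The saving $n/\Lambda$ then exceeds every power of $\ln n$, but it is smaller than every positive power of $n$.

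**Communication Comparison.** The residual $g$ in [1] is the gradient of an augmented Lagrangian carrying a factor $1/n$. At a common model $y$ with multipliers $z_i=\nabla f_i(y)-\nabla f(y)$, it satisfies $\|g\|^2=\|\nabla f(y)\|^2/n$. A target $\omega$ for $\|\nabla f\|^2$ therefore corresponds to a target $\omega/n$ for $\|g\|^2$. The same factor appears in the account of Walkman in [3].

For uniform $\pi$ and $\delta\le1/2$, with $L$ and $\Delta$ held fixed, the leading terms compare as follows.

| Result | Rounds |
|---|---|
| RWSADMM, as stated in [1] | $O(\tau^2n/\omega)$ |
| RMISO [5], using $t_\odot\le2\tau n$ | $O(\tau n/\omega)$ |
| RWCR, Theorem 4.5 | $O(\tau\Lambda\ln^4n/\omega)$ |
| Any algorithm, Theorem 4.6 | $\tilde\Omega(\tau\Lambda/\omega)$ |

These are worst-case bounds under Assumption 3.1. For a particular walk with $t_\odot\ll\tau n$, the bound of [5] can be the smaller one.

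Finally, [1] specializes its bound to symmetric matrices with spectral gap $\gamma$, which gives $O(n\ln^2n/(\gamma^2\omega))$ in our units. Suppose more generally that every $P(k)$ is doubly stochastic with second singular value at most $1-\gamma$. Then $|[\Phi(k)]_{ij}-1/n|\le(1-\gamma)^\tau$, so we may take $\delta=n^{-1/4}$ and $\tau=\lceil5\ln n/(4\gamma)\rceil$. The leading term of (7) becomes $O(\sqrt n\ln^5n/(\gamma\omega))$.

## 5 Conclusion and Future Work

We have determined, up to logarithmic factors, the number of rounds a mobile server needs when its visit probabilities drift by an unknown bounded amount. Repeated visits make a sublinear dependence on $n$ possible, and Theorem 4.6 shows that no other method does substantially better.

For fixed $\delta$ the gain is asymptotic in $n$, and we have not optimized the constants. The lower bound relies on the transition matrices being unseen. The exact logarithmic factors, the regime $\delta\to1$, the best rate with fixed minibatches, and stationarity of genuinely personalized models are not settled here.

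## References

[1] Z. Parsons, F. Dou, H. Du, Z. Song, J. Lu. Mobilizing personalized federated learning in infrastructure-less and heterogeneous environments via random walk stochastic ADMM. arXiv:2304.12534, 2023.

[2] X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, W. Yin. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. *IEEE Trans. Signal Processing*, 2020.

[3] M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

[4] Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.

[5] W. Powell, H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. *ICML*, 2024.

[6] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

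[7] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[8] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[9] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.

[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[11] T. Eden, J. B. T. Houen, S. Narayanan, W. Rosenbaum, J. Tětek. Bias reduction for sum estimation. *APPROX/RANDOM*, 2023.

[12] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

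[14] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

## Appendix A. RWCR: Algorithm

**Algorithm 1** (RWCR with target $\omega$).

1. Set $x_0=0$, $T=\lceil8L\Delta/\omega\rceil$, $B=\max\{1,\lceil10\sigma^2/\omega\rceil\}$, $J=\lfloor\log_2\sqrt n\rfloor$ and $a_h=2^{-h}/(J+1)$.
2. For $t=0,\dots,T-1$:
   - If $2^J$ divides $t$, estimate $\nabla f(x_t)$ by a sweep and call the result $g_t$.
   - Otherwise, let $2^h$ be the largest power of two dividing $t$, and call $h$ the *level* of $t$. Set $g_t=g_{t-2^h}+\mathrm{Est}(x_t,x_{t-2^h},a_h)$.
   - Set $x_{t+1}=x_t-g_t/(2L)$.
3. Return $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.

Since $(J+1)^2\le4^J\le n$, every $a_h$ with $h<J$ lies in $[1/n,1]$.

## Appendix B. RWCR: Convergence Analysis

The proof has three steps. We compare the inspected positions with independent ones, bound the collision statistics under independence, and sum the estimation errors along the iterations.

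Each call starts at a stopping time, and the algorithm does not influence the walk. We condition on the history before the call, so its starting round and the points $x,x'$ are fixed.

**Lemma B.1.** *There are distributions $\mu_1,\dots,\mu_M$ with $|\mu_s(i)-\pi_i|\le\delta\pi_i$ such that the law of the $M$ inspected positions is pointwise at most $e\cdot\mu_1\otimes\dots\otimes\mu_M$.*

*Proof.* Let $V_s$ be the transition matrix leading to the $s$th inspection from the previous one, or from the start of the call if $s=1$. It is a product of $b$ matrices of the form $\Phi(k)$. Its rows are mixtures of the rows of the last factor, so $|V_s(i,j)-\pi_j|\le\delta\pi_j$. Let $\mu_s$ be its first row.

Every row of $\Phi(k)$ dominates $(1-\delta)\pi$, so $\Phi(k)$ contracts total variation distance by a factor $\delta$. After the first $b-1$ factors, any two rows are therefore within distance $\delta^{b-1}$. Column $j$ of the last factor has oscillation at most $2\delta\pi_j$. Hence

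$$V_s(i,j)\le\mu_s(j)+2\delta^b\pi_j\le(1+2\kappa\delta^b)\mu_s(j)\le(1+\pi_*)\mu_s(j).$$

Multiply over $s$ and use $M\pi_*\le1$. ∎

Write $\mathbb E_\otimes$ for expectation when the inspected positions have this product law. Inspection $s$ then yields a retained visit to $i$ with probability $\pi_*q_{si}$, where $q_{si}=\mu_s(i)/\pi_i\in[1-\delta,1+\delta]$. Put

$$q_i=\frac1M\sum_sq_{si},\qquad Y_{ij}=\frac{(N_i)_j}{\lambda^j},\qquad W=\frac1n\Big(\frac{16d}\lambda\Big)^d,\qquad H=L\|x-x'\|.$$

By Assumption 4.1, $\|u_i\|\le H$.

**Lemma B.2.** *For $1\le j\le d$,*

$$\mathbb E_\otimes Y_{ij}^2\le nW,\qquad\mathbb E_\otimes\Big\|\frac1n\sum_i(Y_{ij}-q_i^j)u_i\Big\|^2\le3WH^2.$$

*Proof.* The number $(N_i)_j$ counts ordered $j$-tuples of distinct inspections that all yield retained visits to $i$. In particular, $\mathbb E_\otimes(N_i)_r\le(2\lambda)^r$ for every $r$. The identity

$$(N)_j^2=\sum_{l=0}^j\binom jl^2\,l!\,(N)_{2j-l}$$

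and $\lambda\le1$ give $\mathbb E_\otimes(N_i)_j^2\le4^jj^j4^j\lambda^j$. This proves the first claim.

For the second claim, note that $M\ge n\lambda$ implies

$$4^jj^2/M\le16^j/(n\lambda)\le W.$$

The power $q_i^j$ is the average of $q_{s_1i}\cdots q_{s_ji}$ over all $j$-tuples. The expectation $\mathbb E_\otimes Y_{ij}$ omits the tuples with a repeated entry, which form a fraction at most $\min\{1,j^2/M\}$. Therefore

$$(\mathbb E_\otimes Y_{ij}-q_i^j)^2\le4^jj^2/M\le W.$$

For $i\ne i'$, only pairs of tuples sharing an inspection contribute to $\mathrm{Cov}_\otimes(Y_{ij},Y_{i'j})$. There are at most $j^2M^{2j-1}$ such pairs. For each of them the two events are incompatible, so its contribution has absolute value at most $(2\pi_*/\lambda)^{2j}$. Thus the covariance has absolute value at most $4^jj^2/M\le W$.

The squared bias, the diagonal variance terms and the off-diagonal terms each contribute at most $WH^2$. ∎

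**Proof of (5).** A sweep has mean squared error at most $2\sigma^2/(Bn)$, so consider the estimator (3). Since $\lambda\ge\lambda_0$, (2) gives

$$2\rho^d\le\frac a4,\qquad(2\kappa)^{2d}W=\frac1n\Big(\frac{64\kappa^2d}\lambda\Big)^d\le\frac{a^2}{64}.$$

We have $w(N_i)-1=\sum_jc_j(Y_{ij}-q_i^j)-R_d(q_i)$. Minkowski's inequality, (4) and Lemma B.2 yield

$$\Big(\mathbb E_\otimes\Big\|\frac1n\sum_i(w(N_i)-1)u_i\Big\|^2\Big)^{1/2}\le\big(2\rho^d+(2\kappa)^d\sqrt{3W}\big)H\le\frac{aH}2,$$

$$\frac1{n^2}\sum_i\mathbb E_\otimes w(N_i)^2\le(2\kappa)^{2d}W\le\frac{a^2}{64}.$$

Both integrands are nonnegative. By Lemma B.1, their expectations under the true law are larger by a factor at most $e$.

Given the walk and the retention coins, the errors $\hat u_i-u_i$ are independent and centered, with variance at most $2\sigma^2/B$. The total mean squared error is thus at most

$$\frac e4a^2H^2+\frac{e\,a^2}{64}\cdot\frac{2\sigma^2}B,$$

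which implies (5). ∎

**Proof of Theorem 4.4.** Let $e_t=g_t-\nabla f(x_t)$, and let $\zeta_s$ be the error of the sweep or call made in iteration $s$. All second moments are finite, by induction and (5).

Starting from $t$, repeatedly clear the lowest nonzero binary digit until a multiple of $2^J$ is reached. Let $\mathcal A(t)$ be the set of indices encountered, including $t$. It contains one sweep index and at most one index of each level $h<J$. Then $e_t=\sum_{s\in\mathcal A(t)}\zeta_s$, so

$$\|e_t\|^2\le(J+1)\sum_{s\in\mathcal A(t)}\|\zeta_s\|^2.$$

By (5), the minibatch noise contributes to the expectation of the right side at most

$$\frac{(J+1)\sigma^2}B\Big(\frac1n+2\sum_{h<J}\Big(a_h^2+\frac1n\Big)\Big)\le\frac{5\sigma^2}B.$$

An index $s$ of level $h$ belongs to $\mathcal A(t)$ for at most $2^h$ values of $t$. Moreover,

$$L^2\|x_s-x_{s-2^h}\|^2\le\frac{2^h}4\sum_{r=s-2^h}^{s-1}\|g_r\|^2.$$

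The summation ranges for different $s$ of the same level are disjoint. Since $(J+1)\sum_{h<J}4^ha_h^2\le1$, we obtain

$$\sum_{t<T}\mathbb E\|e_t\|^2\le\frac14\sum_{t<T}\mathbb E\|g_t\|^2+\frac{5T\sigma^2}B.\tag{9}$$

Smoothness and the identity $2\langle\nabla f(x_t),g_t\rangle=\|\nabla f(x_t)\|^2+\|g_t\|^2-\|e_t\|^2$ give

$$f(x_{t+1})\le f(x_t)-\frac1{4L}\Big(\|\nabla f(x_t)\|^2+\frac12\|g_t\|^2-\|e_t\|^2\Big).$$

Summing and applying (9) yields

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{4L\Delta}T+\frac{5\sigma^2}B\le\omega.$$

For the successive outputs $\hat x_r$, it follows that $\sum_r\mathbb E\|\nabla f(\hat x_r)\|^2<\infty$. Hence $\nabla f(\hat x_r)\to0$ almost surely, and continuity of $\nabla f$ finishes the proof. ∎

## Appendix C. RWCR: Convergence Rate Analysis

**Proof of (6).** By Assumption 3.1, a sweep lasts more than $r\tau$ rounds with probability at most $ne^{-r\pi_*/\kappa}$. Its expected duration is therefore at most

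$$\tau\Big(1+\frac\kappa{\pi_*}(1+\ln n)\Big)\le\frac{3\kappa\ell\tau}{\pi_*}.\tag{10}$$

If $a<n^{-1/2}$, the call is a sweep. In that case $\Lambda/a\ge n$, and (6) follows from (10).

Now let $a\ge n^{-1/2}$. From $\ln(1/\rho)\ge\ln(1/\delta)\ge1/\kappa$ we get $b\le2\kappa\ell$ and $d\le3\kappa\ell$. Also $\lambda_0/\pi_*\ge n\lambda_0\ge1$, so $M\le2\lambda_0/\pi_*$. In either branch, the expected duration is at most $6\kappa\ell\tau\lambda_0/\pi_*$.

By (2),

$$an\lambda_0=2^{12}\kappa^2d\cdot n^{1-1/d}a^{1-2/d}.$$

If $d=1$, the last factor is $1/a\le\sqrt n\le\Lambda$. If $d\ge2$, the definition of $d$ gives $a<8\rho^{d-1}$, so

$$n^{1-1/d}a^{1-2/d}\le8\,n^{\frac{d-1}d}\rho^{\frac{(d-1)(d-2)}d}\le8\Lambda.$$

Thus $\lambda_0\le C\kappa^3\ell\Lambda/(an)$, which proves (6). ∎

**Proof of Theorem 4.5.** There are at most $1+T/2^J\le1+2T\Lambda/n$ scheduled sweeps, and each is bounded by (10).

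There are at most $T/2^h$ calls of level $h$. By (6), all calls together take at most

$$\sum_{h<J}\frac T{2^h}\cdot C\kappa^4\ell^2\frac{\tau\Lambda}{n\pi_*}\,2^h(J+1)\le C\kappa^4\ell^4\frac{\tau\Lambda T}{n\pi_*}$$

rounds in expectation. Finally, $T\le9L\Delta/\omega$. ∎

## Appendix D. Lower Bound Analysis

The hard instance has $T$ stages, and time is divided into $T$ windows. Stage $t$ hides a direction in signs held by the clients. During window $t$, the walk is biased so that the observations reveal almost nothing about this direction. Until the direction is found, stage $t+1$ is invisible and the gradient is large.

### D.1 Parameters

Let $D=\lceil C_1\ell'\rceil$ for a sufficiently large universal constant $C_1$, and let $d_*$ attain the maximum in (1). Define

$$(d,v_0)=\begin{cases}(d_*,\rho^{d_*})&\text{if }\sqrt n\rho^{d_*}\ge D,\\(0,D/\sqrt n)&\text{otherwise.}\end{cases}$$

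Put

$$\lambda_1=\frac{(nv_0^2)^{-1/(d+1)}}{32\kappa^2},\qquad M=\Big\lfloor\frac{\lambda_1}{\pi_*}\Big\rfloor,\qquad n'=D\Big\lfloor\frac n{4D}\Big\rfloor,\qquad v=\frac{n'v_0}{n\sqrt D}.$$

The hypothesis on $n$ ensures that $v_0\le\rho^d$, $nv_0^2\ge D^2$, $M\ge1$ and $n'\ge n/8$.

In the first case $32\kappa^2n\lambda_1v_0=\Lambda$. In the second case this quantity equals $\sqrt n/D$, while $\Lambda\le D\sqrt n$. In both cases,

$$\lambda_1v\ge\frac{\Lambda}{256\,\kappa^2D^{5/2}n}.\tag{11}$$

**Lemma D.1.** *There are nodes $q_0,\dots,q_d\in[1-\delta,1+\delta]$, reals $\alpha_l$ with $\sum_l|\alpha_l|=1$, and a number $E\ge\rho^d$ such that*

$$\sum_l\alpha_l\,p(q_l)=E\,p(0)$$

*for every polynomial $p$ of degree at most $d$.*

*Proof.* For $d=0$, take $q_0=\alpha_0=E=1$.

For $d\ge1$, take the $d+1$ extremal points of $R_d$ on $[1-\delta,1+\delta]$. Lagrange interpolation gives weights $\alpha'_l$ with $p(0)=\sum_l\alpha'_lp(q_l)$. Their signs alternate, because $0$ lies outside the interval. The values $R_d(q_l)=\pm1/\mathcal T_d(1/\delta)$ also alternate. Taking $p=R_d$ therefore shows that $\sum_l|\alpha'_l|=\mathcal T_d(1/\delta)$.

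Set $E=1/\mathcal T_d(1/\delta)\ge\rho^d$ and $\alpha_l=E\alpha'_l$. ∎

### D.2 The walk

Form $n'$ disjoint pairs of clients with $\pi_i=\pi_*$. Call one member of each pair its *carrier* and the other its *mirror*. Assign $n'/D$ pairs to each of the $D$ coordinates.

Independently for each stage $t$, draw a unit vector $\theta_t$ uniformly from $\{\pm D^{-1/2}\}^D$. For a given pair, let $\vartheta$ be the sign of its assigned coordinate of $\theta_t$. Conditionally on $\theta_t$, draw a bias $q$ and a sign $s\in\{\pm1\}$ independently for each pair, with

$$\Pr(q=q_l,\ s)=\frac12\Big(|\alpha_l|+\frac{v_0}E\,s\vartheta\alpha_l\Big).\tag{12}$$

This is a probability distribution because $v_0\le E$. Under it, $s$ has mean $v_0\vartheta$.

Window $t$ consists of $M$ independent draws of a client, and the server stays at each drawn client for $\tau$ rounds. A draw first chooses a *label*. The label is an unpaired client $i$ with probability $\pi_i$, or a given pair with probability $2\pi_*$. Within a pair, the carrier is chosen with probability $q/2$ and the mirror otherwise. After the last window, the draws have law $\pi$.

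For fixed biases, this is a non-homogeneous Markov chain. Among any $\tau$ consecutive transition matrices, one has identical rows and the others are identities. A paired client is drawn with probability $\pi_*q$ or $\pi_*(2-q)$. Thus Assumption 3.1 holds with tolerance $\delta\pi_*$.

The *record* of window $t$ consists of its sequence of clients and the stage-$t$ signs of the carriers it visits. Define a reference law $\Pr_0$ by putting $\vartheta=0$ in (12) for this stage. Under $\Pr_0$, the record is independent of $\theta_t$.

**Lemma D.2.** *Let $\mathcal E$ be an event determined by $\theta_t$, the record of window $t$, and randomness independent of both. Then $\Pr(\mathcal E)\le2\sqrt{\Pr_0(\mathcal E)}$.*

*Proof.* Condition on $\theta_t$ and the labels, which have the same law under both measures. The observations from different pairs are then independent.

Consider a pair drawn $m$ times, with $r$ visits to its carrier. If $r=0$, its sign is unseen and its likelihood ratio is $1$. If $r\ge1$, the ratio is

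$$1+\frac{v_0}E\,s\vartheta\,\frac{\sum_l\alpha_lp(q_l)}{\sum_l|\alpha_l|p(q_l)},\qquad p(q)=q^r(2-q)^{m-r}.$$

For $m\le d$ the numerator vanishes, by Lemma D.1 and $p(0)=0$.

For $m>d$, expand $p(q)/q$ in powers of $q-1$. The absolute values of its coefficients sum to at most $2^{m-1}$. After multiplication by $q$, the terms of degree below $d$ contribute zero, again by Lemma D.1. The numerator therefore has absolute value at most $2^m\delta^d\le4^mE$. The denominator is at least $\kappa^{-m}$.

The ratio has mean $1$ under $\Pr_0$, so its second moment is at most $1+\chi(m)$, where

$$\chi(m)=v_0^2(16\kappa^2)^m\,\mathbf 1\{m>d\}.$$

Now average over the labels. Each pair count $m$ is binomial with mean at most $2\lambda_1$. Since $32\kappa^2\lambda_1\le1$,

$$\mathbb E\chi(m)\le v_0^2\sum_{j>d}\frac{(32\kappa^2\lambda_1)^j}{j!}\le2v_0^2(32\kappa^2\lambda_1)^{d+1}=\frac2n.$$

Multinomial counts are negatively associated [14]. In particular, the expectation of a product of nonnegative nondecreasing functions of distinct counts is at most the product of their expectations. The full likelihood ratio thus has second moment at most $(1+2/n)^{n'}<4$. The Cauchy–Schwarz inequality gives the claim. ∎

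### D.3 The losses

For a carrier $i$, let $\xi_{t,i}\in\mathbb R^D$ be its stage-$t$ sign times the basis vector of its assigned coordinate. For all other clients let $\xi_{t,i}=0$. Put

$$z_t=\frac1{nv}\sum_i\xi_{t,i},\qquad\text{so that}\qquad\mathbb E[z_t\mid\theta_t]=\theta_t.$$

We fix three auxiliary functions.

- The gate $G:\mathbb R\to[0,1]$ is smooth, with $0\le G'\le8$. It equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
- The clipping map is $S(y)=\varphi(\|y\|)y/\|y\|$, with $S(0)=0$. Here $\varphi$ is smooth, $\varphi(r)=r$ for $r\le2$, $0\le\varphi'\le1$, and $\varphi$ is constant for $r\ge3$. Thus $\|S\|\le3$, the Jacobian of $S$ has norm at most $1$, and its second derivative is bounded independently of $D$.
- The penalty is $\psi(y)=50\max\{\|y\|-1,0\}^2$.

For $x=(x_1,\dots,x_T)\in(\mathbb R^D)^T$, put $\Gamma_0=1$ and $\Gamma_t=G(\langle\theta_t,S(x_t)\rangle)$. Define

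$$F_i(x)=v\sum_{t=1}^T\psi(x_t)-\sum_{t=1}^T\Gamma_{t-1}\big(\langle\xi_{t,i},S(x_t)\rangle+5v\big),\qquad F=\frac1n\sum_iF_i.\tag{13}$$

Let $\mathcal V$ be the event that $\|z_t-\theta_t\|\le1/2$ for all $t\le T$.

**Lemma D.3.** *Every $\nabla F_i$ is $L_0$-Lipschitz for a universal constant $L_0\ge1$. On $\mathcal V$, we have $F(0)-\inf F\le10vT$, and $\|\nabla F(x)\|\ge v/3$ whenever $\Gamma_T<1$.*

*Proof.* The gradient of $\psi$ is $100$-Lipschitz, and $v\le1$. Each term of the second sum in (13) has a universally bounded Hessian and involves at most two consecutive blocks. Each block occurs in at most two such terms. This proves smoothness.

On $\mathcal V$, we have $0\le\langle z_t,S(x_t)\rangle+5\le10$. Hence $F(0)\le0$ and $F\ge-10vT$.

Let $t$ be the first index with $\Gamma_t<1$. Then $\Gamma_{t-1}=1$ and $\langle\theta_t,S(x_t)\rangle<1/2$. For some $\nu\in[0,80]$, with $\nu=0$ if $t=T$,

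$$v^{-1}\nabla_{x_t}F=\nabla\psi(x_t)-S'(x_t)^\top(z_t+\nu\theta_t).$$

If $\|x_t\|\ge2$, this vector has norm at least $100-81.5$.

If $\|x_t\|<2$, then $S$ is the identity near $x_t$. The vector $\nabla\psi(x_t)$ is either zero, or a positive multiple of $x_t$ with $\|x_t\|>1$. In the latter case its angle with $\theta_t$ is at least $60^\circ$. In both cases its distance from $(1+\nu)\theta_t$ is at least $\sqrt3/2$. The displayed vector therefore has norm at least $\sqrt3/2-1/2>1/3$. ∎

Finally, set

$$f_i(x)=\frac{L\eta^2}{L_0}F_i(x/\eta),\qquad \eta=\frac{6L_0\sqrt\omega}{Lv},\qquad T=\Big\lfloor\frac{vL\Delta}{360L_0\omega}\Big\rfloor.\tag{14}$$

On $\mathcal V$ these losses satisfy Assumption 4.1. Moreover, $\|\nabla f(x)\|^2\ge4\omega$ whenever $\Gamma_T<1$ at $x/\eta$.

### D.4 Proof of Theorem 4.6

**Step 1: the additive term.** We first use a separate instance in dimension one. Choose a client $i_*$ with $\pi_{i_*}=\pi_*$, and consider the two families

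$$f_i^\pm(x)=\frac L2x^2\pm2n\sqrt\omega\,x\,\mathbf 1\{i=i_*\}.$$

Both have initial gap $2\omega/L\le\Delta$. Start the walk at another client and redraw its position from $\pi$ every $\tau$ rounds. With probability at least $3/4$, it misses $i_*$ during the first $K_1=\tau(1+\lfloor1/(4\pi_*)\rfloor)$ rounds. Until $i_*$ is met, the runs on the two families coincide.

At any point, the mean of the two squared gradient norms is at least $4\omega$. The accuracy guarantee therefore bounds by $1/4$ the probability of both missing $i_*$ and stopping within $K_1$ rounds. So the expected number of rounds is at least $K_1/2\ge\tau/(8\pi_*)$.

If $T=0$ in (14), then $\lambda_1vL\Delta/\omega\le360L_0$, and this step together with (11) proves (8). Assume from now on that $T\ge1$, and put $K_0=TM\tau$. Both $T$ and $QK_0$ are at most $e^{\ell'}$.

**Step 2: the random instance is admissible.** Fix a stage and a coordinate. By Hoeffding's inequality, the mean of its $n'/D$ signs differs from $v_0\vartheta$ by more than $v_0/2$ with probability at most

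$$2e^{-n'v_0^2/(8D)}\le2e^{-D/64}.$$

If no such deviation occurs, then $\mathcal V$ holds. Hence $\Pr(\mathcal V^c)\le2TDe^{-D/64}\le1/8$ for large $C_1$.

**Step 3: no stage is passed early.** We express all points in the unscaled coordinates $x/\eta$. Consider an auxiliary run of at most $K_0$ rounds. During window $t$, its queries are answered from the version of (13) whose second sum is truncated after term $t$.

Fix $t$. Every query or output of this run in windows $1,\dots,t$ is determined by the algorithm's random seed, the data and draws of stages before $t$, and the record of window $t$. Under the reference law for stage $t$, all these points are independent of $\theta_t$.

For any one such point $x$, Hoeffding's inequality and $\|S\|\le3$ give

$$\Pr\nolimits_0\big(\langle\theta_t,S(x_t)\rangle>1/4\big)\le e^{-D/288}.$$

Let $\mathcal H$ be the event that, for every $t\le T$, all points produced in windows $1,\dots,t$ satisfy $\langle\theta_t,S(x_t)\rangle\le1/4$. There are at most $QK_0+1$ points. By Lemma D.2 and union bounds,

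$$\Pr(\mathcal H^c)\le2T\sqrt{QK_0+1}\;e^{-D/576}\le\frac18$$

for large $C_1$.

On $\mathcal H$, every omitted term has zero value and zero gradient at the queried point, because $G=G'=0$ on $(-\infty,1/4]$. By induction over the queries, the true and auxiliary runs agree for $K_0$ rounds. Any output produced in that time has $\Gamma_T=0$.

**Step 4: conclusion.** On each instance in $\mathcal V$, Markov's inequality gives $\Pr(\|\nabla f(\hat x)\|^2\ge4\omega)\le1/4$. Therefore the event

$$\mathcal V\cap\mathcal H\cap\{\|\nabla f(\hat x)\|^2<4\omega\}$$

has probability at least $1/2$. By Step 3 and Lemma D.3, the algorithm uses more than $K_0$ rounds on this event.

Hence, for some fixed admissible losses and transition matrices, the expected number of rounds is at least

$$\frac{K_0}2\ge c\,\frac\tau{\pi_*}\,\lambda_1v\,\frac{L\Delta}\omega.$$

Combining this with (11) and Step 1 proves (8). ∎
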